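\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\fD}{\mathfrak D}
\newcommand{\bp}{\mathbf p}
\newcommand{\bg}{\boldsymbol\gamma}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\ba}{{\boldsymbol\alpha}}
\newcommand{\ii}{\mathrm i}
\newcommand{\e}{\varepsilon}
\newcommand{\sz}{\mathsf s}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1.}}

\begin{document}

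\title{\bf Multi-objective Local Control of Genuinely Nonlinear Parabolic Equations with Arbitrarily Placed Control and Observation Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove local null controllability, through one leader and any number of followers in Nash equilibrium, for quasi-linear parabolic equations in dimension $n\ge2$ whose smooth coefficients depend on the state and its gradient. The usual conditions on the position of the regions are replaced by a genuine nonlinearity condition at the origin. For an isotropic equation it only says that the Taylor series of the equation is not linear. If the followers share one observation weight, the result holds for all regions and all cost parameters. If each follower observes its own Lipschitz open set, it holds for all regions and almost all sufficiently large penalties. The data are small, the followers' targets decay exponentially at the final time, and the equilibrium is taken in a small ball of $L^q$. The proof is a return method in which the leader acts on the followers' adjoint states by mixing fast oscillations through the nonlinearity.
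\end{abstract}

\noindent{\bf Key Words}. Quasi-linear parabolic equation, Stackelberg--Nash strategy, null controllability, return method

\medskip
\noindent{\bf AMS subject classifications}. 93B05, 93C20, 35K59, 91A65

\section{Introduction and main results}

Fix $T>0$ and a bounded connected open set $\Omega\subset\mathbb R^n$, $n\ge2$, with smooth boundary. Write $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. By a \emph{weight} we mean a nonnegative function, not identically zero, which either belongs to $C^\infty(\overline\Omega)$ or is the characteristic function of an open subset of $\Omega$. Given weights $\xi_0,\dots,\xi_N$, we study
\begin{equation}\label{state}
\begin{cases}
y_t+\cA(y)=\xi_0u+\sum_{k=1}^N\xi_kv_k&\text{in }Q,\\
y=0&\text{on }\Sigma,\\
y(\cdot,0)=y_0&\text{in }\Omega,
\end{cases}
\end{equation}
where
$$\cA(y)=-\sum_{i,j=1}^n\big(a^{ij}(y,\nabla y)y_{x_i}\big)_{x_j}+f(y,\nabla y).$$
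The functions $a^{ij}=a^{ji}$ and $f$ are $C^\infty$, $f(0,0)=0$, and $(a^{ij}(0,0))$ is positive definite. The leader $u$ acts in $\Omega_0=\{\xi_0>0\}$, and $v_1,\dots,v_N$ are the followers. Equations of this form describe diffusion whose rate depends on the diffusing quantity and on its gradient. The Perona--Malik equation and the regularized $p$-Laplacian are examples.

We next fix the function spaces. Let $q>n+2$. For an interval $I$, let $W(I)$ consist of the functions in $W^{2,1}_q(\Omega\times I)$ that vanish on $\partial\Omega\times I$, with the norm
$$|y|_{W(I)}=|y|_{W^{2,1}_q(\Omega\times I)}+|(y,\nabla y)|_{L^\infty(\Omega\times I)}.$$
The same symbols are used for vector-valued functions. Put $X=W^{2-2/q,q}(\Omega)\cap W_0^{1,q}(\Omega)$, and let $\mathbb B_\rho$ be the open ball of radius $\rho$ in $L^q(Q)$. By the $L^q$ theory \cite{LSU} and the implicit function theorem, small data in $X\times L^q(Q)^{N+1}$ give a unique small solution $y\in W(0,T)$ of \eqref{state}, which depends smoothly on them.

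The $k$-th follower has an observation weight $\xi_{*,k}$, a target $y_{k,d}$, parameters $\mu_k,\nu_k>0$, and the cost
$$J_k(v;u)=\frac{\mu_k}2\int_Qv_k^2\,dxdt+\frac{\nu_k}2\int_Q\xi_{*,k}|y-y_{k,d}|^2\,dxdt .$$

\begin{definition}
Given $u\in\mathbb B_\rho$, we call $\bar v\in\mathbb B_\rho^N$ a Nash equilibrium if, for each $k$, $\bar v_k$ minimizes $J_k$ over $\mathbb B_\rho$ when the other components of $\bar v$ are fixed.
\end{definition}

The leader wants $y(\cdot,T)=0$ once the followers have settled into their equilibrium. The approximate version of this problem was studied by D\'iaz and Lions \cite{DL}. Exact results began with \cite{AFS}, where the followers share an observation region that meets the leader's region. In \cite{AFGS} two different observation regions are allowed, if both meet the leader's region and the two intersections differ. For quasi-linear equations in one dimension, see \cite{Loli,NL}. The closest work is that of Dong, Liu and Zhang \cite{DLZ}. They treat \eqref{state} in any dimension, with two followers, large $\mu_k$, and a common observation region that meets $\Omega_0$. The intersection is what allows the adjoint variables of the followers to be removed from a Carleman estimate. For related linear systems with disjoint control and coupling regions, see \cite{KT} for approximate results and \cite{AL} for exact results under the geometric control condition.

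We show that the nonlinearity can take the place of such conditions. Let $[y]=(\partial^\alpha y)_{|\alpha|\le2}$, and write $\cA(y)=\mathsf F([y])$. For $\kappa\in\mathbb C^n$, put $\hat\kappa=(\kappa^\alpha)_{|\alpha|\le2}$. We call the equation \emph{genuinely nonlinear} if the following holds.

\medskip
\noindent{\bf (N)} There is a least integer $m\ge2$ with $D^m\mathsf F(0)\ne0$, and at most one $\kappa\in\mathbb C^n$ satisfies $D^m\mathsf F(0)(\hat\kappa,\cdot,\dots,\cdot)=0$.
\medskip

The second half of (N) is automatic if the equation is isotropic, or if $a^{ij}$ and $f$ do not involve the gradient (Lemma \ref{examples}). In particular, for real-analytic $a$ and $g$, the operator $-\operatorname{div}(a(y,|\nabla y|^2)\nabla y)+g(y,|\nabla y|^2)$ satisfies (N) unless it is linear.

The first result concerns a common observation weight, as in \cite{DLZ}.

\begin{theorem}\label{th1}
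Assume {\rm(N)} and $\xi_{*,1}=\dots=\xi_{*,N}$. Let $\mu_k,\nu_k>0$ be arbitrary. For every sufficiently small $\rho>0$ there are $\Lambda,\delta>0$ with the following property. If
$$|y_0|_X+\sum_{k=1}^N\big|e^{\Lambda/(T-t)}y_{k,d}\big|_{L^q(Q)}\le\delta,$$
then there is $\bar u\in\mathbb B_\rho$ for which the followers have exactly one Nash equilibrium $\bar v\in\mathbb B_\rho^N$, and the corresponding state satisfies $y(\cdot,T)=0$.
\end{theorem}

The second result lets every follower observe a different region.

\begin{theorem}\label{th2}
Assume {\rm(N)} and one of the following.
\begin{itemize}
\item[\rm(a)] Each $\xi_{*,k}$ is the characteristic function of a Lipschitz open set $O_k\subset\Omega$.
\item[\rm(b)] All $\xi_{*,k}$ vanish on some ball in $\Omega_0$. For any two distinct observation weights, the boundaries of their supports meet, inside $\Omega$, in a set of zero $(n-1)$-dimensional Hausdorff measure.
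\end{itemize}
Fix $\nu_k>0$ and $r>1$. There is $\mu_0>0$ such that, for almost every $(\mu_1,\dots,\mu_N)\in(\mu_0,\infty)^N$ and every sufficiently small $\rho>0$, there is $\delta>0$ for which the conclusion of Theorem \ref{th1} holds whenever
$$|y_0|_X+\sum_{k=1}^N\big|e^{(T-t)^{-r}}y_{k,d}\big|_{L^q(Q)}\le\delta .$$
\end{theorem}

Theorem \ref{th1} and Theorem \ref{th2}(a) put no condition on the relative position of the regions. The observation regions may miss $\Omega_0$ and may enclose it. In Theorem \ref{th2}(a) they may also be distinct and have the same intersection with $\Omega_0$, a case excluded in \cite{AFGS}. On the other hand, we obtain nothing for linear equations, and we do not know whether the exceptional null set in Theorem \ref{th2} is empty. Unlike \cite{DLZ}, we assume $C^\infty$ coefficients and work with $L^q$ controls.

The idea is as follows. The coefficients of the followers' adjoint equations depend on $y$, and the leader can prescribe $y$ in a small ball $B\subset\Omega_0$. This is a multiplicative control on the adjoint states, which is useless while they vanish in $B$. The leader therefore emits wave packets of duration $\tau$ and frequency $\sigma\gg\tau^{-2}$. They reach the observation regions and return to $B$ in the adjoint states, damped by $e^{-C\sqrt\sigma}$, and they leave a far smaller residue behind. We prove that the returning waves have linearly independent jets. Multiplying them by oscillations of $y$ at matching frequencies then produces a separate slow force on each adjoint state. A sequence of packets accumulating at $T$ corrects all the residues.

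Several ingredients are borrowed. The return method is due to Coron \cite{Coron}, and a nonlinear coupling is exploited in this way for a parabolic system in \cite{CGR}. The elimination of fictitious controls follows \cite{CL}, and the use of independent jets is Nash's device for free maps (see \cite{Gromov}). Fast oscillations create new control directions in \cite{AS}. The geometric splitting of time is as in \cite{LTT}. Probing successive interfaces with singular solutions comes from inverse problems \cite{AV,Isakov}.

Section 2 reduces the problem to a forward-backward system. Section 3 contains linear estimates, and Section 4 constructs the returning waves. Section 5 solves the linearized control problem along them. Section 6 proves the theorems.

\section{Characterization of Nash equilibria}

A linear change of variables preserves all the assumptions, so we may suppose that
$$A:=\cA'(0)=-\Delta+\mathbf a\cdot\nabla+a_0 .$$
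Let $\cB(y)=\cA'(y)^*$. Each term of $\cA(y)$ and of $\cB(y)p$ contains at most one second derivative. Hence these are smooth maps from $W(I)$ and $W(I)^2$ to $L^q$, and each of their derivatives is bounded near $0$ uniformly in $I$.

Put $\gamma_k=\nu_k/\mu_k$ and $\bg=(\gamma_1,\dots,\gamma_N)$. We assume that
\begin{equation}\label{alt}
\text{either all $\xi_{*,k}$ coincide, or all }\gamma_k\le\gamma_0,
\end{equation}
where $\gamma_0\le1$ is small enough for Proposition \ref{nash} and Lemma \ref{basic}(i). This determines $\mu_0$.

\begin{proposition}\label{nash}
Let $\rho$ be small, $u\in\mathbb B_\rho$, and $|y_0|_X,|y_{k,d}|_{L^q(Q)}\le\rho$. There is at most one Nash equilibrium. A point $v\in\mathbb B_\rho^N$ is one if and only if $\mu_kv_k=\xi_k\pi_k$ for all $k$, where $\pi_k\in W(0,T)$ solves
$$\pi_{k,t}-\cB(y)\pi_k=\nu_k\xi_{*,k}(y-y_{k,d}),\qquad\pi_k(\cdot,T)=0 .$$
\end{proposition}

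\begin{proof}
By duality, $\partial_{v_k}J_k(v)v_k'=\int_Q(\mu_kv_k-\xi_k\pi_k)v_k'$, so the condition is necessary.

For the rest we use the monotonicity argument of \cite{Rosen}. Let $y_k'$ be the derivative of the state in the direction $v_k'$, and let $y'=\sum_ky_k'$. Differentiating again and using the same duality gives
\begin{multline*}
\frac d{ds}\Big|_{s=0}\sum_k\nu_k^{-1}\partial_{v_k}J_k(v+sv')v_k'\\
=\sum_k\int_Q\Big(\gamma_k^{-1}|v_k'|^2+\xi_{*,k}y'y_k'+\nu_k^{-1}\pi_k\cA''(y)(y',y_k')\Big).
\end{multline*}
The energy estimate gives $|(y_k',\nabla y_k')|_{L^2}\le C|v_k'|_{L^2}$. After one integration by parts, the last term is therefore at most $C\rho|v'|_{L^2}^2$ in absolute value. The sum of the middle terms is nonnegative if the weights coincide. Otherwise it is absorbed by half of the first term when $\gamma_0$ is small.

The expression is thus positive for $v'\ne0$. So there is at most one stationary point. Taking $v'$ with one nonzero component shows that $J_k$ is convex in $v_k$, so a stationary point is an equilibrium.
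\end{proof}

We now arrange the observation weights in layers. Supports are essential supports in $\Omega$.

\begin{lemma}\label{flag}
Under the assumptions of either theorem there are a ball $B\Subset\Omega_0$, an integer $L\ge0$, and bounded functions $c_0,\dots,c_L$ whose span contains every $\xi_{*,k}$, such that all $\xi_k$ and $c_l$ are smooth near $\overline B$. Moreover, either $L=0$ and $c_0>0$ on $\overline B$, or the following holds.

We have $c_0\equiv1$ and $c_1=\dots=c_L=0$ near $\overline B$. For $1\le l\le L$, let $\Omega_l$ be the component of $\Omega\setminus\bigcup_{k\ge l}\supp c_k$ containing $B$. There is a point $x_l\in\partial\Omega_l\cap\supp c_l$ near which $c_l\ge0$ and $c_k=0$ for $k>l$.
\end{lemma}

\begin{proof}
Shrinking a ball repeatedly, we can make all weights smooth near it. If the observation weights coincide and are positive somewhere in $\Omega_0$, take $L=0$ and $c_0=\xi_{*,1}$. If they coincide and vanish on $\Omega_0$, then (b) holds, and the argument below gives $L=1$, $c_1=\xi_{*,1}$.

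Consider a finite-dimensional family of functions that vanish near $\overline B$ and are not all zero. Let $S$ be the union of their supports, $\Omega'$ the component of $\Omega\setminus S$ containing $B$, and $F=\partial\Omega'\cap\Omega$. Then $\emptyset\ne F\subset S$.

In case (b), take the family of distinct weights. A relatively closed set of zero $(n-1)$-dimensional measure does not disconnect $\Omega$. If $F$ were such a set, we would have $S\subset F$, which is impossible. A point of $F$ that lies in a support lies on its boundary. Hence some point of $F$ lies in exactly one support. Call it $x_1$, call that weight $c_1$, remove the weight from the family, and repeat.

In case (a), take the span of the functions $1_{O_k}-1_{O_k}|_B$. Choose $x_1\in F$ lying on as few of the $\partial O_k$ as possible. If $x_1\in\partial O_k$, minimality shows that $F\subset\partial O_k$ near $x_1$. The graph $\partial O_k$ splits a small cylinder around $x_1$ into two connected parts. They do not meet $F$, so each is contained in $\Omega'$ or disjoint from it. Since $x_1\in\partial\Omega'\cap S$, exactly one is contained in $\Omega'$.

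Thus, near $x_1$, every $1_{O_k}$ equals $0$, $1$, $1_{\Omega'}$ or $1-1_{\Omega'}$ almost everywhere. Each $c$ in the family equals $\ell(c)(1-1_{\Omega'})$ near $x_1$, where $\ell$ is a nonzero linear form. Choose $c_1$ with $\ell(c_1)=1$, and repeat with $\ker\ell$.
\end{proof}

Write $\xi_{*,k}=\sum_l\vartheta_{kl}c_l$ and $b_l=\sum_k\vartheta_{kl}\gamma_k\xi_k^2$. Let $\mathbf b=(b_0,\dots,b_L)$ and $\mathbf c=(c_0,\dots,c_L)$. For small $y\in W(0,T)$, let $r_k(y)\in W(0,T)$ solve
$$r_{k,t}-\cB(y)r_k=-\xi_{*,k}y_{k,d},\qquad r_k(\cdot,T)=0.$$
Our unknown is $Z=(y,\bp)$, with $\bp=(p_0,\dots,p_L)$. We speak of the $y$-component and of the components $0,\dots,L$. Let $\Pi$ multiply the $y$-component by $1_{\Omega\setminus B}$, and set
$$\cF(Z)=\Pi\big(y_t+\cA(y)-\mathbf b\cdot\bp,\ \bp_t-\cB(y)\bp-\mathbf cy\big).$$
It suffices to find a sufficiently small $Z\in W(0,T)$ with
\begin{equation}\label{goal}
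\cF(Z)=\Pi\Big(\sum_k\gamma_k\xi_k^2r_k(y),\,0\Big),\qquad y(\cdot,0)=y_0,\qquad Z(\cdot,T)=0.
\end{equation}
Indeed, put $\pi_k=\nu_k(\sum_l\vartheta_{kl}p_l+r_k)$ and $\bar v_k=\xi_k\pi_k/\mu_k$. Define $\bar u$ in $B$ by the state equation, and let $\bar u=0$ elsewhere. Then Proposition \ref{nash} applies.

Finally we record what is needed from (N). Put $\mathbf T=D^m\mathsf F(0)/(m-2)!$.

\begin{lemma}\label{null}
There are $\lambda\in\mathbb R$, an integer $d\ge1$, and a differential operator $\mathbf Q$ in $x$ with constant real coefficients and values in tensors of order $m-1$, such that
$$\int\theta\,(A^*-\lambda)^dg\,dx=\int\mathbf T(\mathbf Qg,[\theta])\,dx\qquad\text{for all }g,\theta\in C_0^\infty(\mathbb R^n).$$
\end{lemma}

\begin{proof}
Let $E_i$ run through a real basis of the tensors of order $m-1$. The real polynomials $\ell_i(\kappa)=\mathbf T(E_i,\hat\kappa)$ have at most one common zero, which must be real. Let $\lambda$ be the value there of $A(\kappa)=e^{-\kappa\cdot x}Ae^{\kappa\cdot x}$, or $\lambda=0$ if there is no zero. By the Nullstellensatz, $(A-\lambda)^d=\sum_iQ_i(\partial)\ell_i(\partial)$ for some $d$ and real polynomials $Q_i$. Take $\mathbf Qg=\sum_i(Q_i(\partial)^*g)E_i$.
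\end{proof}

\begin{lemma}\label{examples}
Suppose that the integer $m$ in {\rm(N)} exists. Then {\rm(N)} holds if $a^{ij}$ and $f$ depend only on $y$, or if $\cA$ commutes with the orthogonal group.
\end{lemma}

\begin{proof}
The Taylor term of degree $m$ is $\sum h^{ij}y_{x_ix_j}+h^0$, where $h^{ij}=h^{ji}$ and $h^0$ are homogeneous polynomials in $(y,\nabla y)$. Let $h$ be a nonzero $h^{ij}$, or $h=h^0$ if there is none. If $\kappa$ satisfies the equation in (N), then the derivative of $h$ along $(1,\kappa)$ vanishes.

In the first case $h$ is a multiple of a positive power of $y$, so there is no such $\kappa$. In general these $\kappa$ lie in a proper affine subspace. In the second case their set is invariant under the orthogonal group. The orbit of any $\kappa\ne0$ has affine hull $\mathbb C^n$, so only $\kappa=0$ can occur.
\end{proof}

\section{Observability for coupled linear parabolic systems}

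Fix concentric balls $B_1\Subset B_2\Subset B_3\Subset B_4\Subset B$, and $\zeta\in C_0^\infty(B)$ with $\zeta=1$ near $\overline{B_4}$. We have $D\cF(0)=\Pi\cL$, where
$$\cL=\partial_t+H,\qquad H(y,\bp)=(Ay-\mathbf b\cdot\bp,\ -\mathbf cy-A^*\bp).$$
The adjoint operator acts on $\Phi=(\varphi,\bt)$ by
$$\cL^*\Phi=(-\varphi_t+A^*\varphi-\mathbf c\cdot\bt,\ -\bt_t-A\bt-\mathbf b\varphi).$$
Dirichlet conditions are always imposed, and $L^2$ solutions are understood by transposition.

\begin{lemma}\label{basic}
Let $I=(t',t'')$ have length at most $T$. The constants below do not depend on $I$.
\begin{itemize}
\item[\rm(i)] The equation $\cL Z=E$ is uniquely solvable for $E\in L^2$ and prescribed $y(t'),\bp(t'')\in L^2(\Omega)$. So is the adjoint equation with prescribed $\bt(t'),\varphi(t'')$. If $E\in L^q$ and the data are in $C_0^\infty(\Omega)$, then $Z\in W(I)$. For zero data, $|Z|_{W(I)}\le C|E|_{L^q}$.
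\item[\rm(ii)] If $Z$ has compact support in time in $I$, then $|Z|_{W(I)}\le C(|\cL Z|_{L^q}+|Z|_{L^2})$.
\item[\rm(iii)] If $\cL Z=0$ or $\cL^*Z=0$ on $I$, then for $k\ge1$ and $0<h\le1$,
$$|\partial_t^kZ|_{L^2(\Omega\times(t'+h,t''-h))}\le(Ck/h)^k|Z|_{L^2(\Omega\times I)}.$$
In particular, $Z$ is analytic in $t$.
\item[\rm(iv)] For large $\omega$ in a fixed conic neighbourhood of the real axis, and $p\in\{2,q\}$, the operator $(\ii\omega+H)^{-1}$ has norm at most $C/|\omega|$ on $L^p$, and at most $C$ from $L^p$ to $W^{2,p}$. This holds uniformly for $\bg$ in bounded subsets of $\mathbb C^N$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $S$ be the solution operator of $\partial_t+A$ with zero initial value. Eliminating $\bp$ reduces (i) to the invertibility on $L^2$ of $1+\sum_k\gamma_kS\xi_k^2S^*\xi_{*,k}$. For small $\gamma_k$ this is clear. For a common weight the operator is $1+R_1R_2$, with $R_1,R_2$ self-adjoint and nonnegative. Its inverse is
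$$1-R_1^{1/2}\big(1+R_1^{1/2}R_2R_1^{1/2}\big)^{-1}R_1^{1/2}R_2.$$
The adjoint problem is treated in the same way. The coupling terms have order zero, so the $W$ bounds in (i) and (ii) follow by bootstrapping the scalar $L^p$ estimates.

Scalar $L^2$ regularity, applied after a cutoff in time, gives
\begin{equation}\label{cacc}
|Z_t|_{L^2(\Omega\times(t'+h,t''-h))}\le C\big(h^{-1}|Z|_{L^2}+|\cL Z|_{L^2}\big),
\end{equation}
and likewise for $\cL^*$. Iterating this $k$ times with $h/k$ proves (iii). Part (iv) holds because $H$ is a bounded perturbation of $\operatorname{diag}(A,-A^*)$, and $-A$, $-A^*$ generate analytic semigroups.
\end{proof}

We use the Carleman estimate of Fursikov and Imanuvilov \cite{FI}, in the form given in \cite{FG}. There are a positive $\alpha_0\in C^2(\overline\Omega)$ and a constant $C$ with the following property. Let $0<h\le1$, $s\ge Ch$ and $\beta_0=s/(h^2-t^2)$. Then every $v\in W^{2,1}_2(\Omega\times(-h,h))$ that vanishes on $\partial\Omega$ satisfies
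$$\iint e^{-2\alpha_0\beta_0}\big(\beta_0|\nabla v|^2+\beta_0^3v^2\big)\le C\iint e^{-2\alpha_0\beta_0}\big(|v_t\pm\Delta v|^2+1_{B_1}\beta_0^3v^2\big).$$
Apply this to each component of $\Phi$, with $s$ a large fixed multiple of $h$, and absorb the lower order terms. Together with \eqref{cacc}, this gives
\begin{equation}\label{obs}
|\Phi(0)|_{L^2(\Omega)}\le e^{C/h}\big(|\cL^*\Phi|_{L^2(\Omega\times(-h,h))}+|\Phi|_{L^2(B_1\times(-h,h))}\big).
\end{equation}

\begin{lemma}\label{kernel}
For $0<h\le1$ there is a linear map $F\mapsto(V,g)$ on $L^2(\Omega\times\mathbb R)$, of norm at most $e^{C/h}$, such that $F=\cL V+g$ and $g$ vanishes outside $B_1$. It commutes with time translations and enlarges time supports by at most $h$ on each side.
\end{lemma}

\begin{proof}
By \eqref{obs} and the Riesz theorem, for each $F_0\in L^2(\Omega)$ we can write $\delta_{t=0}F_0=\cL V_0+g_0$. Here $V_0,g_0$ are linear in $F_0$, vanish for $|t|>h$, and have $L^2$ norms at most $e^{C/h}|F_0|$, and $g_0$ vanishes outside $B_1$. Superpose the time translates of these solutions.
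\end{proof}

By Lemma \ref{basic}(iv), $H$ has compact resolvent. Let $\mathbb P$ be its spectral projection at $-\lambda$, which may be zero. Its range is a finite-dimensional subspace of $W^{2,q}(\Omega)$, on which $e^{tH}$ is defined.

\begin{lemma}\label{moment}
Let $0<t_1<t_2\le T$. Let $Z$ run through the solutions on $(0,t_2)$ of
$$\cL Z=(g,0),\quad y(0)=0,\quad\bp(t_2)\in C_0^\infty(\Omega),\quad g\in C_0^\infty(B_1\times(0,t_1)).$$
Then $\mathbb PZ(t_2)$ runs through the whole range of $\mathbb P$.
\end{lemma}

\begin{proof}
Otherwise there is a nonzero solution $\Phi=(\varphi,\bt)$ of $\cL^*\Phi=0$ on $\mathbb R$, equal to $e^{-\lambda t}$ times a polynomial in $t$, such that
$$0=\langle Z(t_2),\Phi(t_2)\rangle=\langle\bp(0),\bt(0)\rangle+\iint g\varphi$$
for all these $Z$. Let $\Phi'=(\varphi',\bt')$ solve the adjoint equation with $\bt'(0)=\bt(0)$ and $\varphi'(t_2)=0$. For $g=0$ we get $\langle\bp(t_2),\bt'(t_2)\rangle=\langle\bp(0),\bt(0)\rangle=0$. Hence $\Phi'(t_2)=0$. The extension of $\Phi'$ by zero is then a solution, so $\Phi'=0$ by analyticity. Thus $\bt(0)=0$.

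It follows that $\varphi=0$ in $B_1\times(0,t_1)$, and hence in $B_1$ for all $t$. Therefore $\bt_t=-A\bt$ in $B_1$, and all time derivatives of $\bt$ vanish in $B_1$ at $t=0$. So $\Phi=0$ in $B_1\times\mathbb R$, which contradicts \eqref{obs}.
\end{proof}

\section{Time-harmonic solutions with independent jets}

In this section $L\ge1$. We use two standard facts on analytic functions.

\begin{lemma}\label{analytic}
Let $\cU\subset\mathbb C^p$ be open and connected, and let $\mathcal K\subset\cU$ and $\mathcal K'\subset\cU\cap\mathbb R^p$ be compact. There is $C$ such that every holomorphic $F$ on $\cU$ with $|F|\le1$ satisfies
$$\int_{\mathcal K'}\log\frac1{|F|}\,dx\le C\log\frac1{\max_{\mathcal K}|F|}.$$
\end{lemma}

\begin{proof}
If $v\le0$ is subharmonic for $|z|<3$, then $\int_{-1}^1|v|\le C|v(z)|$ for $|z|\le2$. Indeed, by the maximum principle we may take $|z|=2$. The harmonic measure at $z$ of the slit in $\{|z|<5/2\}\setminus[-1,1]$ has a density bounded below, which gives the inequality. Apply it to $\log|F|$ in one variable at a time, and then along finite chains of polydiscs.
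\end{proof}

The second fact is this. Suppose that $(\ii\omega+A)v=0$ or $(\ii\omega+A^*)v=0$ in an open set, with $|\omega|\ge1$. Then $e^{\sqrt{-\ii\omega}\,x_0}v(x)$ solves a fixed elliptic equation with constant coefficients in $n+1$ variables. Hence $v$ extends holomorphically to a neighbourhood of any compact subset, which does not depend on $\omega$, and there
\begin{equation}\label{ext}
|v|\le e^{C\sqrt{|\omega|}}|v|_{L^2}.
\end{equation}

Let $\mathcal I=\{1,\dots,L\}\times\{\beta:|\beta|\le4\}$. Given sources $U_\iota$ and frequencies $\omega_\iota$, $\iota\in\mathcal I$, put
\begin{gather*}
\hat Z_\iota=(\ii\omega_\iota+H)^{-1}(U_\iota,0)=(Y_\iota,P_{\iota,0},\dots,P_{\iota,L}),\\
\fD(x)=\det\big(\partial^\alpha P_{\iota,l}(x)\big)_{(l,\alpha)\in\mathcal I,\ \iota\in\mathcal I}.
\end{gather*}
For $l\ge1$ we have $A^*P_{\iota,l}=\ii\omega_\iota P_{\iota,l}$ in $B$.

\begin{proposition}\label{waves}
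Let $\mathbb F\subset(0,\infty)^{\mathcal I}$ be a compact box with nonempty interior. For large $\sigma$ there are $U_\iota\in C_0^\infty(B)$, independent of $\bg$ and bounded in each $C^s$ uniformly in $\sigma$, such that
$$\mathfrak M(\sigma,\bg)=\max\big\{|\fD(x)|:\ x\in\overline{B_1},\ (\omega_\iota)\in\sigma\mathbb F\big\}$$
has the following properties.
\begin{itemize}
\item[\rm(i)] $\int_{[0,1]^N}\log^+(1/\mathfrak M(\sigma,\bg))\,d\bg\le C\sqrt\sigma$.
\item[\rm(ii)] For a common observation weight and each $\bg\in(0,\infty)^N$, we have $\mathfrak M(\sigma,\bg)\ge e^{-C(\bg)\sqrt\sigma}$ for all large $\sigma$.
\end{itemize}
\end{proposition}

\begin{proof}
We first treat $\bg=0$ and then restore the coupling.

\step1 Write each multi-index with $|\beta|\le4$ as $\beta=\beta'+(2h(\beta),0,\dots,0)$, where $\beta_1'\le1$. We call $\beta'$ reduced. Suppose that $A^*P_\beta=\ii(1+h(\beta))\omega P_\beta$ near $x$, for some $\omega\ge1$. Then
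\begin{equation}\label{block}
\big|\det(\partial^\alpha P_\beta(x))\big|=C(\omega)\prod_{h=0}^2\Big|\det\big(\partial^{\alpha'}P_\beta(x)\big)_{h(\alpha)=h(\beta)=h}\Big|,
\end{equation}
where $C(\omega)\ge1$ depends only on $n$ and $\omega$. To see this, replace the row operator $\partial^\alpha$ by $\partial^{\alpha'}\prod_{0\le h<h(\alpha)}(\ii(1+h)\omega-A^*)$. This change is triangular with unit diagonal, if we order first by $|\alpha|$ and then by $\alpha_1$. It makes the entries with $h(\beta)<h(\alpha)$ vanish, which proves \eqref{block}.

\step2 Let $G_\omega(z,x)$ be the Dirichlet Green function of $\ii\omega+A$ with pole $x$. For $x\notin\supp c_k$, put
$$\Gamma^k_{\alpha\beta}(\omega,x)=\int_\Omega c_k(z)\,\partial_x^\beta G_\omega(z,x)\,\overline{\partial_x^\alpha G_\omega(z,x)}\,dz.$$
This equals $-\partial^\alpha P(x)$, where $(\ii\omega-A^*)P=c_k\partial_x^\beta G_\omega(\cdot,x)$.

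The decaying fundamental solution $G_\omega^0(z-x)$ is a Bessel kernel multiplied by $e^{\mathbf a\cdot(z-x)/2}$. Let $\mathbf n=(z-x)/|z-x|$. As $\omega\to\infty$, locally uniformly for $z\ne x$,
$$\partial_x^\beta G^0_\omega=(\ii\omega)^{|\beta|/2}\big(\mathbf n^\beta+o(1)\big)G^0_\omega,\qquad|G^0_\omega|=e^{-(|z-x|+o(1))\sqrt{\omega/2}}.$$
Let $\zeta'\in C_0^\infty(\Omega)$ equal $1$ near a compact set. For $x$ in that set,
\begin{equation}\label{green}
\partial_x^\beta G_\omega-\zeta'\partial_x^\beta G^0_\omega=-(\ii\omega+A)^{-1}[A,\zeta']\partial_x^\beta G_\omega^0=O(e^{-c\sqrt\omega})\quad\text{in }L^2(\Omega).
\end{equation}
In particular, $\Gamma^k_{\alpha\beta}(\omega,x)\to0$ locally uniformly off $\supp c_k$.

Fix $l$. Take $\zeta'$ real, equal to $1$ near $x_l$, and supported where $c_l\ge0$ and $c_k=0$ for $k>l$. Let $\mathcal K_l\subset\Omega_l$ be a closed ball within distance $r_0$ of $x_l$. The constant $c$ in \eqref{green} does not depend on the small number $r_0$. For $x\in\mathcal K_l$,
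\begin{equation}\label{far}
\Gamma^k_{\alpha\beta}(\omega,x)=O(e^{-c\sqrt\omega})\qquad(k>l).
\end{equation}
The set $\{c_l>0\}\cap\{|z-x_l|<r_0\}$ has positive measure. Since $n\ge2$, the reduced monomials $\mathbf n^{\beta'}$ are linearly independent on every subset of the sphere of positive measure. Hence the Gram matrix of the $\zeta'\partial_x^{\beta'}G^0_\omega$ in $L^2(c_l\,dz)$ is at least $e^{-4r_0\sqrt\omega}$ for large $\omega$.

If $4r_0<c$, then by \eqref{green} the Hermitian matrix $(\Gamma^l_{\alpha'\beta'})$ is at least half of this. By \eqref{block}, we may fix $r_0$ so small that
\begin{equation}\label{near}
\Big|\det\big(\Gamma^l_{\alpha\beta'}((1+h(\beta))\omega,x)\big)_{|\alpha|,|\beta|\le4}\Big|\ge e^{-c\sqrt\omega/2}\qquad(x\in\mathcal K_l).
\end{equation}

\step3 Given numbers $n_1,\dots,n_L\ge1$, define for $x\in\Omega_l$
$$\fD_l(x)=\det\Big(\Gamma^k_{\alpha\beta'}\big((1+h(\beta))n_{k'}\sigma,x\big)\Big)_{(k,\alpha),\,(k',\beta)},\qquad l\le k,k'\le L,$$
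and let $\fD_{L+1}=1$ on $\Omega_{L+1}=\Omega$. We choose $n_L,\dots,n_1$ in turn so that, for every closed ball $\mathcal K\subset\Omega_l$ and all large $\sigma$,
\begin{equation}\label{ind}
\max_{\mathcal K}|\fD_l|\ge e^{-C(\mathcal K)\sqrt\sigma}.
\end{equation}
Assume this for $l+1$. On $\mathcal K_l\subset\Omega_{l+1}$ all entries of $\fD_l$ are bounded by $1$ for large $\sigma$. So \eqref{far} and \eqref{near} give
$$\max_{\mathcal K_l}|\fD_l|\ge e^{-c\sqrt{n_l\sigma}/2}\,e^{-C(\mathcal K_l)\sqrt\sigma}-Ce^{-c\sqrt{n_l\sigma}}.$$
For a large fixed $n_l$ the first term dominates.

Now apply \eqref{ext} to the Green functions and their conjugates, regarded as functions of $x\in\Omega_l$ with values in $L^2(\bigcup_{k\ge l}\supp c_k)$. It shows that $\fD_l$ is holomorphic and bounded by $e^{C\sqrt\sigma}$ on a fixed complex neighbourhood of any compact subset of $\Omega_l$. Since $\Omega_l$ is connected, Lemma \ref{analytic} gives \eqref{ind} for $l$.

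\step4 Choose $x_*\in\overline{B_1}$ with $|\fD_1(x_*)|\ge e^{-C\sqrt\sigma}$. For $\iota=(l,\beta)$ put
$$\omega_\iota^0=(1+h(\beta))n_l\sigma,\qquad U_\iota=(\ii\omega_\iota^0+A)\big((1-\zeta)\partial_x^{\beta'}G_{\omega_\iota^0}(\cdot,x_*)\big).$$
These sources lie in $C_0^\infty(B)$. They are bounded in $C^s$ by \eqref{green} and interior regularity. For $\bg=0$ and $\omega_\iota=\omega_\iota^0$ we have $|\fD(x_*)|=|\fD_1(x_*)|$.

By Lemma \ref{basic}(iv) and \eqref{ext}, $\fD$ is holomorphic in $(x,(\omega_\iota/\sigma),\bg)$ and bounded by $e^{C\sqrt\sigma}$. This holds on a fixed connected neighbourhood of $\overline{B_3}\times\mathbb F'\times[0,1]^N$, where $\mathbb F'$ is a box containing $\mathbb F$ and $(\omega^0_\iota/\sigma)$. Lemma \ref{analytic} with $\mathcal K'=\overline{B_1}\times\mathbb F\times[0,1]^N$ proves (i).

\step5 For a common weight, $L=1$, $b_0=0$ and $b_1,c_1\ge0$. Let $\omega$ be real and $(Y,P_0,P_1)=(\ii\omega+H)^{-1}(U,0)$. Testing the first equation with $P_1$ gives
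$$-\langle P_1,U\rangle=\int_\Omega\big(c_1|Y|^2+b_1|P_1|^2\big)\ge C^{-1}\int_\Omega c_1\big|(\ii\omega+A)^{-1}U\big|^2 .$$
The inequality holds because $(\ii\omega+A)^{-1}U=Y-(\ii\omega+A)^{-1}b_1P_1$.

If $\omega=\omega^0_{(1,\alpha)}$, then $\langle P_1,U_{(1,\alpha)}\rangle=\partial^{\alpha'}P_1(x_*)$. So each of the three blocks in \eqref{block} is, up to sign, a Hermitian matrix which dominates $C^{-1}$ times its value at $\bg=0$. Hence $|\fD(x_*)|\ge C^{-1}|\fD_1(x_*)|$ at the frequencies $\omega_\iota^0$. Lemma \ref{analytic}, with $\bg$ fixed, proves (ii).
\end{proof}

\section{Controllability of the linearized system}

\subsection{Time windows}

The constants are chosen in the following order. Put $s_0=12m+10$. Lemma \ref{mix} provides integers $R$ and $s$, and Lemma \ref{divide} provides $C_*\ge1$. None of these depends on $\bg$ or on the windows. Put $\eta=1/(4C_*)$, and fix $\varsigma\in(0,1)$ with
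$$5m(1-\varsigma^2)\le\eta/2,\qquad(1-\varsigma)T\le1.$$
For $j\ge0$, let $t_j=T(1-\varsigma^j)$, $I_j=(t_j,t_{j+1})$ and $\tau_j=|I_j|$. For $0<a<1$, $aI_j$ denotes the closed concentric interval of length $a\tau_j$.

Let $K$ be a large integer. Put $K_j=K$ for Theorem \ref{th1} and $K_j=(K+j)^3$ for Theorem \ref{th2}. Set
$$\sigma_j=K_j^4/\tau_j^2,\qquad\e_j=e^{-K_j^3/\tau_j},\qquad M_j=\lceil6mK_j^3/\tau_j\rceil .$$
On $I_j$, the notations $F\lesssim F'$ and $F=O(F')$ mean $|F|\le e^{CK_j^{5/2}/\tau_j}F'$, with $C$ independent of $j$ and $K$. This factor absorbs $e^{C\sqrt{\sigma_j}}$. For large $K$ it is smaller than any fixed negative power of $\e_j$, uniformly in $j$. For large $K$ we also have
\begin{equation}\label{ratio}
\e_{j-1}^{5m}\le\sz_j:=\e_j^{5m-\eta/2}.
\end{equation}
For fixed $a>0$, a sum over $i\ge j$ of terms $O(\e_i^a)$ is $O(\e_j^a)$. We often drop the index $j$ from $I,\tau,\sigma,\e,M$.

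Fix numbers $\omega_\alpha/\sigma$, $|\alpha|\le2$, and a box $\mathbb F$ with the following property. For $(\omega_\iota)\in\sigma\mathbb F$, the list formed by the $\omega_\alpha$ and then the $\omega_\iota$ starts at $\sigma$, and each entry is at least $6m$ times the previous one. A nontrivial integer combination of these frequencies, with coefficients of total absolute value at most $3m+1$, then has modulus at least $\sigma/2$.

If $L\ge1$, we call $K$ \emph{good} when
\begin{equation}\label{good}
\mathfrak M(\sigma_j,\bg)\ge e^{-K_j^{5/2}/\tau_j}\qquad\text{for all }j\ge1.
\end{equation}
In Theorem \ref{th1} every large $K$ is good, by Proposition \ref{waves}(ii). In Theorem \ref{th2}, Proposition \ref{waves}(i) and Chebyshev's inequality show that \eqref{good} fails only for a set of $\bg$ of measure at most $C\sum_j(K+j)^{-3/2}$. This tends to $0$ as $K\to\infty$. So almost every $\bg$ has arbitrarily large good values of $K$. This is the only source of the exceptional set.

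From now on $K$ is large and good. On each $I_j$, $j\ge1$, we use sources and frequencies that attain $\mathfrak M(\sigma_j,\bg)$. Thus
\begin{equation}\label{det}
\max_{\overline{B_1}}|\fD|\gtrsim1,\qquad|\fD|\lesssim1\ \text{on a fixed complex neighbourhood of }\overline{B_3}.
\end{equation}

\begin{definition}
A function $F$ with compact support in $I_j$ and values in a Banach space is \emph{slow of size} $\sz$ in that space if
$$\sup_t|\partial_t^kF(t)|\lesssim\sz\,(\sigma/\sqrt{K_j})^k\qquad\text{for }0\le k\le(K_j^{1/4}-C)M .$$
A sum of boundedly many terms $e^{\ii\omega t}F$, with $F$ slow of size $\sz$ and $\sigma/2\le|\omega|\le C\sigma$, is \emph{oscillating of size} $\sz$.
\end{definition}

A time derivative of a slow function is slow of the same size. Every time cutoff below has transition layers of width comparable to $\tau$. By \cite[Section 1.4]{Hor}, it can be chosen so that
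$$|\chi^{(k)}|\le(CK_j^{1/4}M/\tau)^k\qquad\text{on }I_j,\quad k\le K_j^{1/4}M.$$
Note that $K_j^{1/4}M/\tau=o(\sigma/\sqrt{K_j})$ as $K\to\infty$.

\begin{lemma}\label{fast}
Let $F$ be oscillating of size $\sz$ in $L^q$. There is $V$, linear in $F$ and oscillating of size $\sz$ in $W^{2,q}\cap W_0^{1,q}$, such that $\cL V=F+O(\e^{6m}\sz)$ in $L^q$. It has no new frequencies and no larger time support, and it is real if $F$ is.
\end{lemma}

\begin{proof}
For a term $e^{\ii\omega t}F_0$, let $\mathcal R=(\ii\omega+H)^{-1}$ and
$$V=e^{\ii\omega t}\sum_{k<M}(-1)^k\mathcal R^{k+1}\partial_t^kF_0.$$
Then $\cL V=e^{\ii\omega t}\big(F_0-(-\mathcal R\partial_t)^MF_0\big)$. For large $K$ we have $|\mathcal R|\sigma/\sqrt{K_j}\le e^{-1}$, and $e^{-M}\le\e^{6m}$.
\end{proof}

\subsection{An approximate return trajectory}

If $L=0$, take the functions $\phi,\psi,\bar Z$ below to be zero and pass directly to Proposition \ref{linear}. Assume now $L\ge1$, so that $\mathbf c=(1,0,\dots,0)$ in $B$.

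We first construct variations of $y$ that have no effect outside $B$. For a small $\phi\in C^{s_0}$ with compact support in $B\times I_j$, put
$$\cY_0=0,\qquad\cY_{i+1}=\phi_t-\cB(\cY_i)\phi,\qquad\cZ(\phi)=(\cY_{6m},\phi,0,\dots,0).$$
The map $\cZ$ is local and smooth from $C^{s_0}$ to $C^4$. By induction, $|\cY_{i+1}-\cY_i|_{C^{s_0-2i-2}}\le C|\phi|_{C^{s_0}}^{i+1}$. The only nonzero component of $\cF(\cZ(\phi))$ is $\cY_{6m+1}-\cY_{6m}$. Hence
\begin{equation}\label{silent}
|\cF(\cZ(\phi))|+|D(\cF\circ\cZ)(\phi)|\le C|\phi|^{6m},\qquad|\cY_{6m}-(\phi_t-A^*\phi)|\le C|\phi|^2 .
\end{equation}

Work on $I=I_j$, $j\ge1$. Let $\chi_1=1$ on $\frac25I$ with support in $\frac35I$, and let $\chi_2=1$ on $\frac35I$ with support in $\frac45I$. Let $\phi_\alpha$ be the polynomial with $(\ii\omega_\alpha-A^*)\phi_\alpha=x^\alpha$. Set
$$\phi=\e\chi_2\zeta\sum_{|\alpha|\le2}2\Re(e^{\ii\omega_\alpha t}\phi_\alpha),\qquad w=\sum_{|\alpha|\le2}2\cos(\omega_\alpha t)\,x^\alpha .$$
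Then $\phi_t-A^*\phi=\e w$ on $B_4\times\frac35I$. Put also
$$Z_*=\sum_{\iota\in\mathcal I}2\Re(e^{\ii\omega_\iota t}\hat Z_\iota)=(Y_*,P_{*,0},\dots,P_{*,L}).$$
We have $Z_*=O(1)$ in $W(I)$ and, by interior regularity, in $C^4(\overline{B_4}\times I)$.

\begin{lemma}\label{pump}
There is $\bar Z=O(\e^{3m})$ in $W(I)$, with time support in $\frac35I$, such that
$$\bar Z=\e^{3m}Z_*+O(\e^{3m+1})\ \text{ in }W(\tfrac25I),\qquad\cF(\cZ(\phi)+\bar Z)=O(\e^{6m})\ \text{ in }L^q.$$
\end{lemma}

\begin{proof}
On $\frac35I$, Taylor's formula gives
$$D\cF(\cZ(\phi))=\Pi\cL+\sum_{i=1}^{3m}\e^i\cL_i+O(\e^{3m+1}).$$
Each $\cL_i$ is a differential operator of order at most two in $x$. Its coefficients are trigonometric polynomials in $t$ whose frequencies are sums of $i$ numbers $\pm\omega_\alpha$.

Obtain $V_0$ by applying Lemma \ref{fast} to $\chi_1\sum_\iota2\Re(e^{\ii\omega_\iota t}(U_\iota,0))$, which is annihilated by $\Pi$. The formula in that lemma gives $V_0=Z_*$ on $\frac25I$. For $1\le i\le3m$, obtain $V_i$ by applying the lemma to $-\sum_{k=1}^i\cL_kV_{i-k}$. This function is oscillating, since each of its frequencies is one $\pm\omega_\iota$ plus $i$ numbers $\pm\omega_\alpha$.

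Put $\bar Z=\e^{3m}\sum_{i=0}^{3m}\e^iV_i$. Then $D\cF(\cZ(\phi))\bar Z=O(\e^{6m})$. The terms quadratic in $\bar Z$ are $O(\e^{6m})$, and so is $\cF(\cZ(\phi))$ by \eqref{silent}.
\end{proof}

The new control is a perturbation $\psi\in C^{s_0}$ of $\phi$, supported in $\overline{B_3}\times\frac25I$. Its leading effect is
$$\cM\psi=D^2\cF(\cZ(\phi))\big(D\cZ(\phi)\psi,\ \e^{3m}Z_*\big).$$
The $y$-component of $\cM\psi$ is zero. The Taylor terms of $\cF$ of degrees $2,\dots,m-1$ vanish. Therefore $D^2\cF(\cZ(\phi))=O(\e^{m-2})$, and
\begin{equation}\label{M0}
(\cM\psi)_0=O(\e^{4m-2}|\psi|_{C^{s_0}})\quad\text{in }W(I).
\end{equation}
For $l\ge1$, $(\cM\psi)_l=-\e^{3m}\big(D\cB(\cY_{6m})\,D\cY_{6m}(\phi)\psi\big)P_{*,l}$. By \eqref{silent} and the definition of $\mathbf T$,
\begin{equation}\label{Ml}
(\cM\psi)_l=-\e^{4m-2}\mathcal H_l\psi+O(\e^{4m-1}|\psi|_{C^{s_0}})\quad\text{in }L^q,
\end{equation}
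where $\mathcal H_l\psi$ is defined on test functions $\theta$ by
$$\int\theta\,\mathcal H_l\psi\,dx=\int P_{*,l}\,\mathbf T\big([w],\dots,[w],[\psi_t-A^*\psi],[\theta]\big)\,dx .$$

\subsection{Producing slow forces}

The next lemma shows that the single function $\psi$ acts separately on the $L$ adjoint states.

\begin{lemma}\label{mix}
There are integers $R,s$, depending only on $n,m,d$ and $\mathbf Q$, with the following property. Let $g_1,\dots,g_L$ be complex, slow of size $\sz$ in $H_0^s(B_3)$, and supported in $\frac25I$. There is a real $\psi=O(\sz)$ in $C^{s_0}$, real-linear in $g$ and supported in $\overline{B_3}\times\frac25I$, such that for each $l$
$$\mathcal H_l\psi-\Re(A^*-\lambda)^d(\fD^Rg_l)$$
is oscillating of size $\sz$ in $L^q$.
\end{lemma}

\begin{proof}
Let $\ba=(\alpha^1,\dots,\alpha^{m-2})$ run through the lists of multi-indices of order at most two. For $m=2$ there is only the empty list. Let $\omega_\ba=\sum_i\omega_{\alpha^i}$, and let $\#\ba$ be the number of distinct rearrangements of $\ba$. We seek
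$$\psi=\sum_{\ba,\iota}(\#\ba)^{-1}\Re\big(e^{-\ii(\omega_\ba+\omega_\iota)t}\psi_{\ba,\iota}\big)$$
with slow amplitudes. Put $z_{\ba,\iota}=(\partial_t-\ii\omega_\ba-\ii\omega_\iota-A^*)\psi_{\ba,\iota}$. By the choice of the frequencies, all terms of $\mathcal H_l\psi$ are oscillating except the one that acts on $\theta$ by
$$\Re\sum_\ba\int\mathbf T\Big([x^{\alpha^1}],\dots,[x^{\alpha^{m-2}}],\ \sum_\iota P_{\iota,l}[z_{\ba,\iota}],\ [\theta]\Big)dx .$$

The vectors $[x^\alpha]$, $|\alpha|\le2$, form a triangular matrix with constant nonzero diagonal. So we can write
$$\mathbf Q(\fD^Rg_l)=\sum_\ba[x^{\alpha^1}]\otimes\dots\otimes[x^{\alpha^{m-2}}]\otimes F_{\ba,l},$$
where $F_{\ba,l}$ is obtained from the left side by a linear map with polynomial coefficients. By Lemma \ref{null}, it suffices to solve, for each $\ba$,
\begin{equation}\label{jets}
\sum_\iota P_{\iota,l}\,\partial^\alpha z_{\ba,\iota}=(F_{\ba,l})_\alpha\qquad(|\alpha|\le2,\ 1\le l\le L).
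\end{equation}

Fix $\ba$ and put $X_{l,\beta}=\sum_\iota P_{\iota,l}\partial^\beta\psi_{\ba,\iota}$ for $|\beta|\le4$. Use $\ii\omega_\iota P_{\iota,l}=A^*P_{\iota,l}$ and the identity
\begin{equation}\label{leibniz}
(\partial^\beta P)\,v=\sum_{\tilde\beta\le\beta}\binom\beta{\tilde\beta}(-1)^{|\tilde\beta|}\partial^{\beta-\tilde\beta}\big(P\,\partial^{\tilde\beta}v\big).
\end{equation}
With $e_i$ the unit multi-indices, the left side of \eqref{jets} becomes $2\sum_iX_{l,\alpha+2e_i}$ plus derivatives of the $X_{l,\beta}$ with $|\beta|\le|\alpha|+1$. Set $X_{l,\beta}=0$ when $\beta_1\le1$. Then \eqref{jets} determines $X_{l,\alpha+2e_1}$, by induction on $|\alpha|$ and then on $\alpha_1$.

By \eqref{leibniz}, prescribing all $X_{l,\beta}$ is equivalent to prescribing all $\sum_\iota(\partial^\beta P_{\iota,l})\psi_{\ba,\iota}$. This is a square linear system with determinant $\fD$. Cramer's rule expresses $\psi_{\ba,\iota}$ as $\fD^{-1}$ times a differential operator applied to $\fD^Rg$. The operator has coefficients $O(1)$ in each $C^k$, and its order does not depend on $R$. Choose $R$ larger than this order, so that $\fD^{-1}$ cancels. The equations hold where $\fD\ne0$, hence everywhere by continuity. For $s=s_0+R+2d+n$ the amplitudes are slow of size $\sz$ in $C^{s_0}$.
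\end{proof}

The determinant may have zeros. The next lemma shows that they cost only a fixed power.

\begin{lemma}\label{divide}
There is $C_*\ge1$, depending only on $A$, $s$ and the balls, with the following property. Let $0<\delta_1<1$, and let $g$ be real, slow of size $\sz$ in $H_0^s(B_2)$, and supported in $\frac25I$. There are $g^\sharp$ and $v$, linear in $g$, such that
$$(A^*-\lambda)^d\big(g-\Re(\fD^Rg^\sharp)\big)=v_t-A^*v+O(\delta_1\sz)\quad\text{in }L^q.$$
Here $g^\sharp$ is slow of size $\delta_1^{-C_*}\sz$ in $H_0^s(B_3)$ and supported in $\frac25I$. The function $v$ has compact support in $B\times I$, and $v=O(\delta_1^{-C_*}\sz)$ in $W(I)$.
\end{lemma}

\begin{proof}
Let $\cU$ be a bounded convex complex neighbourhood of $\overline{B_3}$ on which \eqref{det} holds. Take it so thin that $\Re\sum_i(x_i-x_i')^2\ge c>0$ for $x\in B\setminus B_4$ and $x'\in\cU$.

Let $\theta$ be holomorphic on $\cU$, with $|\theta|_{L^2(\cU)}=1$ and $|\theta|_{L^2(B_2)}\ge\delta_1$. Apply Lemma \ref{analytic}, on a smaller neighbourhood, to $\theta$ and to $\fD$, and add the results. This gives a point of $B_2$ where $|\fD^R\theta|\gtrsim\delta_1^C$. The gradient of $\fD^R\theta$ is $O(1)$ on $B_3$. Testing with a bump at that point gives $|\fD^R\theta|_{H^{-s}(B_3)}\gtrsim\delta_1^{C_*}$. Hence, for every holomorphic $\theta\in L^2(\cU)$,
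$$|\theta|_{L^2(B_2)}\lesssim\delta_1^{-C_*}|\fD^R\theta|_{H^{-s}(B_3)}+\delta_1|\theta|_{L^2(\cU)}.$$
The Riesz theorem now gives a linear map $g\mapsto g^\sharp$ from $L^2(B_2)$ to $H_0^s(B_3)$, of norm $O(\delta_1^{-C_*})$, with
\begin{equation}\label{small}
\Big|\int(g-\fD^Rg^\sharp)\theta\,dx\Big|\lesssim\delta_1|g|_{L^2}|\theta|_{L^2(\cU)}.
\end{equation}

Apply this map at each time. Let $v^0$ be the solution on $\mathbb R^n$ of
$$v^0_t-A^*v^0=(A^*-\lambda)^d\big(g-\Re(\fD^Rg^\sharp)\big)$$
that vanishes after $\frac25I$. Suppose that $x\in B\setminus B_4$, or that $x\in B$ and $t\in I$ precedes $\frac35I$. The Gaussian kernel representing $v^0(x,t)$ and its derivatives are then holomorphic in the source point and bounded by $e^{C/\tau}$ on $\cU$. By \eqref{small}, $|v^0|+|\nabla v^0|\lesssim\delta_1\sz$ at such points. Take $v=\chi_2\zeta v^0$.
\end{proof}

\subsection{An approximate right inverse}

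Let $\mathcal X$ be the Banach space of $E\in L^q(Q)^{L+2}$ with $\Pi E=E$ and
$$|E|_{\mathcal X}=\sup_{j\ge0}\e_j^{-5m}|E|_{L^q(\Omega\times I_j)}<\infty.$$
On $I_0$ we put $\phi=\psi=0$ and $\bar Z=0$.

\begin{proposition}\label{linear}
There is a linear map $E\mapsto(\tilde Z,\psi)$ on $\mathcal X$ such that $\tilde Z\in W(0,T)$, its $y$-component vanishes at $t=0$, and $\psi$ is supported in $\bigcup_{j\ge1}\overline{B_3}\times\frac25I_j$. For $|E|_{\mathcal X}\le1$ we have, on each $I_j$,
\begin{gather*}
|\tilde Z|_{W(I_j)}\lesssim\e_j^{5m-1/2},\qquad|\psi|_{C^{s_0}}\lesssim\e_j^{m+3/2},\\
|\Pi\cL\tilde Z+\cM\psi-E|_{L^q}\lesssim\e_j^{5m+\eta/2}.
\end{gather*}
\end{proposition}

\begin{proof}
Every operation below is linear in $E$.

\step1 We make the source slow. Put $t_{-1}=0$. Solve $\cL Z^j=1_{I_j}E$ on $(t_{j-1},t_{j+2})$ with zero data, by Lemma \ref{basic}(i). Let $\chi^j$ be a cutoff equal to $1$ on $I_j$ which falls to $0$ within $\frac15I_{j+1}$. For $j\ge2$ it rises from $0$ within $\frac15I_{j-1}$. For $j\le1$ it equals $1$ down to $t=0$. The sum $Z'=\sum_j\chi^jZ^j$ has zero $y$-component at $t=0$, and
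$$\cL Z'=E-\sum_{j\ge1}F_j,\qquad F_j=-1_{I_j}\big(\chi^{j-1}_tZ^{j-1}+\chi^{j+1}_tZ^{j+1}\big).$$
By \eqref{ratio}, $Z'=O(\sz_j)$ in $W(I_j)$ and $F_j=O(\sz_j)$ in $L^q$. The functions $Z^{j\pm1}$ solve the homogeneous equation on $I_j$. By Lemma \ref{basic}(iii), $F_j$ is slow of size $\sz_j$ in $L^2$. It is supported in $\frac15I_j$.

\step2 We remove the spectral component. Put
$$\mathfrak m=\sum_j\int e^{tH}\mathbb PF_j\,dt=O(\sz_1).$$
Lemma \ref{moment} gives a solution $Z^{\mathfrak m}$ on $(0,t_2)$, linear in $\mathfrak m$ and of norm at most $C|\mathfrak m|$, with $e^{tH}\mathbb PZ^{\mathfrak m}(t)=-\mathfrak m$ on $I_1$. Add $\chi^0Z^{\mathfrak m}$ to $Z'$, and replace $F_1$ by $F_1-\chi^0_tZ^{\mathfrak m}$. The identity of Step 1 still holds after applying $\Pi$, the bounds persist, and now $\mathfrak m=0$. Therefore
$$Z''(t)=-\int_t^Te^{(t'-t)H}\mathbb P\sum_jF_j(t')\,dt'$$
vanishes on $I_0$. It satisfies $\cL Z''=\mathbb P\sum_jF_j$, and $Z''=O(\sz_j)$ in $W(I_j)$.

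It remains to produce $\Pi(1-\mathbb P)F_j$ by functions with compact support in $I_j$.

\step3 We move the source into $B$. Write $F\equiv F'$ if $F-F'=\cL V$ with $V$ slow of size $\sz_j$ in $L^2$. The operator $H+\lambda$ is invertible on $\ker\mathbb P$. So $\tilde F=(-H-\lambda)^{-d}(1-\mathbb P)F_j$ is slow of size $\sz_j$ in the domain of $H^d$. Since $(\partial_t-\lambda)-(-H-\lambda)=\cL$, we have
$$(1-\mathbb P)F_j\equiv(\partial_t-\lambda)^d\tilde F.$$
Lemma \ref{kernel} with $h=\tau/10$ gives $\tilde F\equiv g$, where $g$ is slow of size $\sz_j$ in $L^2(B_1)$ and supported in $\frac25I_j$.

To smooth $g$, let $\mathcal S$ be convolution with a fundamental solution of $\operatorname{diag}(A,-A^*)$, cut off to a small ball. Then
$$g\equiv g-\cL\mathcal Sg=(1-H\mathcal S)g-\mathcal Sg_t.$$
The right side has two more derivatives in $x$, because $\mathbf b$ and $\mathbf c$ are smooth in $B$. After finitely many repetitions, $g=(g_y,g_0,\dots,g_L)$ is slow of size $\sz_j$ in $H_0^s(B_2)$.

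For $l\ge1$, the difference $(\partial_t-\lambda)^dg_l-(A^*-\lambda)^dg_l$ equals $(\partial_t-A^*)v_l$ for a slow $v_l$ supported in $\overline{B_2}$. Placing $v_l$ in component $l$ affects the other equations only through the term $-b_lv_l$ in the $y$-component. Altogether,
\begin{equation}\label{moved}
(1-\mathbb P)F_j=\cL V_j+\big(\tilde g_y,\ \tilde g_0,\ (A^*-\lambda)^dg_1,\dots,(A^*-\lambda)^dg_L\big).
\end{equation}
Here $\tilde g_y,\tilde g_0$ are supported in $\overline{B_2}\times\frac25I_j$ and are $O(\sz_j)$ in $W(I_j)$. By Lemma \ref{basic}(ii), $V_j=O(\sz_j)$ in $W(I_j)$.

\step4 We produce the last vector in \eqref{moved}. Its $y$-component is removed by $\Pi$.

For $l\ge1$, apply Lemma \ref{divide} to $g_l$ with $\delta_1=\e^\eta$, and place the resulting $v$ in component $l$. The error is $O(\e^{5m+\eta/2})$. Both $g_l^\sharp$ and $v$ have size $\e^{-1/4}\sz_j\le\e^{5m-1/2}$.

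Let $\psi$ be $-\e^{2-4m}$ times the function that Lemma \ref{mix} assigns to $(g_l^\sharp)$. Then $\psi=O(\e^{m+3/2})$. By \eqref{Ml},
$$(\cM\psi)_l=\Re(A^*-\lambda)^d(\fD^Rg_l^\sharp)+F_l'+O(\e^{5m+1/2}),$$
where $F_l'$ is oscillating of size $\e^{5m-1/2}$. Cancel the $F_l'$ by Lemma \ref{fast}.

For component $0$, put $z=\big((\cM\psi)_0-\tilde g_0\big)/c_0$. By \eqref{M0}, $z=O(\e^{5m-1/2})$ in $W(I_j)$. It is supported in $B$, so the only nonzero component of $\Pi\cL(z,0)$ is component $0$, which equals $\tilde g_0-(\cM\psi)_0$.

Let $\tilde Z$ be the sum of $Z'$, $Z''$, the $V_j$, and the corrections made in this step. It has all the stated properties.
\end{proof}

\section{Proofs of the main controllability results}

\begin{proof}[Proof of Theorems \ref{th1} and \ref{th2}]
For Theorem \ref{th2}, take $\bg\in(0,\gamma_0)^N$ outside the null set described after \eqref{good}. We solve \eqref{goal}. We first choose a large good $K$, and then $\delta$ depending on $K$.

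Choose $Z^{\rm in}=(y^{\rm in},0)\in W(0,T)$, vanishing for $t\ge t_1/2$, with $y^{\rm in}(0)=y_0$ and norm at most $C\delta$. For $|E|_{\mathcal X}\le1$, let $(\tilde Z,\psi)$ be given by Proposition \ref{linear}, and put
\begin{gather*}
Z(E)=(y,\bp)=Z^{\rm in}+\cZ(\phi+\psi)+\bar Z+\tilde Z,\\
\mathcal N(E)=\cF(Z(E))-\Pi\Big(\sum_k\gamma_k\xi_k^2r_k(y),0\Big).
\end{gather*}
If $\delta\le\e_0$, then $Z(E)=O(\e_j)$ in $W(I_j)$ for every $j$. Hence $Z(E)\in W(0,T)$, its norm tends to $0$ as $K\to\infty$, and it satisfies the initial and final conditions in \eqref{goal}. It remains to find a zero of $\mathcal N$.

\step1 The $r_k$ solve backward equations. Hence $r_k(y)$ and its derivative with respect to $y\in W(0,T)$ are bounded in $L^q(\Omega\times I_j)$ by $C|y_{k,d}|_{L^q(\Omega\times(t_j,T))}$.

Note that $\tau_j=(1-\varsigma)(T-t_j)$. For Theorem \ref{th1}, take $\Lambda=5mK^3/(1-\varsigma)$, so that $e^{-\Lambda/(T-t_j)}=\e_j^{5m}$. For Theorem \ref{th2} we have $e^{-(T-t_j)^{-r}}\le C(K)\e_j^{5m}$, because $r>1$ and $K_j$ grows polynomially in $j$.

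In both cases the last term of $\mathcal N$ and its derivative in $E$ have norm at most $C(K)\delta$ in $\mathcal X$. The same bound holds for $\cF(Z^{\rm in})$. By Lemma \ref{pump}, $\cF(Z(0))=O(\e_j^{6m})$ on $I_j$ for $j\ge1$. Thus $|\mathcal N(0)|_{\mathcal X}\le\frac12$ for large $K$ and small $\delta$.

\step2 Let $|E'|_{\mathcal X}\le1$, with image $(\tilde Z',\psi')$. The derivative of $\cF(Z(E))$ in the direction $E'$ is
$$D\cF(Z)\tilde Z'+D\cF(Z)D\cZ(\phi+\psi)\psi'.$$
Since $Z=O(\e)$, the first term is $\Pi\cL\tilde Z'+O(\e^{5m+1/2})$.

The second term is supported in the intervals $\frac25I_j$, $j\ge1$. There we have $V:=\bar Z+\tilde Z=\e^{3m}Z_*+O(\e^{3m+1})$, and the term equals
$$D(\cF\circ\cZ)(\phi+\psi)\psi'+D^2\cF(\cZ(\phi+\psi))\big(D\cZ(\phi+\psi)\psi',V\big)+O(\e^{6m}).$$
The first summand is $O(\e^{6m})$ by \eqref{silent}. In the second, replacing $\phi+\psi$ by $\phi$ causes an error
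$$O(|\psi||\psi'||V|)=O(\e^{5m+3}).$$
Replacing $V$ by $\e^{3m}Z_*$ then causes an error
$$O(\e^{m-2}\,\e^{m+3/2}\,\e^{3m+1})=O(\e^{5m+1/2}).$$
What remains is $\cM\psi'$. By Proposition \ref{linear}, the derivative of $\cF(Z(E))$ is $E'+O(\e_j^{5m+\eta/2})$ on each $I_j$.

\step3 For large $K$ and small $\delta$, the map $E\mapsto E-\mathcal N(E)$ therefore has Lipschitz constant at most $\frac12$ on the closed unit ball of $\mathcal X$. By Step 1 it maps that ball into itself. Its fixed point gives a solution of \eqref{goal}.

The controls $\bar u,\bar v_k$ defined after \eqref{goal} have $L^q$ norms at most $C(|Z|_{W(0,T)}+\delta)$. They lie in $\mathbb B_\rho$ when $K$ is large and $\delta$ is small. By Proposition \ref{nash}, $\bar v$ is the unique Nash equilibrium for $\bar u$, and $y(\cdot,T)=0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AS} A. Agrachev and A. Sarychev, Navier--Stokes equations: controllability by means of low modes forcing, J. Math. Fluid Mech. 7 (2005).
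\bibitem{AL} F. Alabau-Boussouira and M. L\'eautaud, Indirect controllability of locally coupled wave-type systems and applications, J. Math. Pures Appl. 99 (2013).
\bibitem{AV} G. Alessandrini and S. Vessella, Lipschitz stability for the inverse conductivity problem, Adv. Appl. Math. 35 (2005).
\bibitem{AFGS} F. D. Araruna, E. Fern\'andez-Cara, S. Guerrero and M. C. Santos, New results on the Stackelberg--Nash exact control of linear parabolic equations, Systems Control Lett. 104 (2017).
\bibitem{AFS} F. D. Araruna, E. Fern\'andez-Cara and M. C. Santos, Stackelberg--Nash exact controllability for linear and semilinear parabolic equations, ESAIM Control Optim. Calc. Var. 21 (2015).
\bibitem{Coron} J.-M. Coron, Control and Nonlinearity, Amer. Math. Soc., 2007.
\bibitem{CGR} J.-M. Coron, S. Guerrero and L. Rosier, Null controllability of a parabolic system with a cubic coupling term, SIAM J. Control Optim. 48 (2010).
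\bibitem{CL} J.-M. Coron and P. Lissy, Local null controllability of the three-dimensional Navier--Stokes system with a distributed control having two vanishing components, Invent. Math. 198 (2014).
\bibitem{DL} J. I. D\'iaz and J.-L. Lions, On the approximate controllability of Stackelberg--Nash strategies, in Ocean Circulation and Pollution Control, Springer, 2004.
\bibitem{DLZ} Y. Dong, X. Liu and X. Zhang, A class of multi-objective control problems for quasi-linear parabolic equations, arXiv:2410.08532.
\bibitem{FG} E. Fern\'andez-Cara and S. Guerrero, Global Carleman inequalities for parabolic systems and applications to controllability, SIAM J. Control Optim. 45 (2006).
\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, Controllability of Evolution Equations, Seoul National University, 1996.
\bibitem{Gromov} M. Gromov, Partial Differential Relations, Springer, 1986.
\bibitem{Hor} L. H\"ormander, The Analysis of Linear Partial Differential Operators I, Springer, 1983.
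\bibitem{Isakov} V. Isakov, On uniqueness of recovery of a discontinuous conductivity coefficient, Comm. Pure Appl. Math. 41 (1988).
\bibitem{KT} O. Kavian and L. de Teresa, Unique continuation principle for systems of parabolic equations, ESAIM Control Optim. Calc. Var. 16 (2010).
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, Linear and Quasi-linear Equations of Parabolic Type, Amer. Math. Soc., 1968.
\bibitem{LTT} Y. Liu, T. Takahashi and M. Tucsnak, Single input controllability of a simplified fluid-structure interaction model, ESAIM Control Optim. Calc. Var. 19 (2013).
\bibitem{Loli} C. Loli, G. J. Bautista, J. L\'imaco, R. Lobosco, D. Nina-Huaman and L. P. Yapu, Hierarchical local null controllability for a non-degenerate quasi-linear parabolic system, arXiv:2608.24379.
\bibitem{NL} M. R. Nu\~nez-Ch\'avez and J. L\'imaco, Hierarchic controllability for a nonlinear parabolic equation in one dimension, arXiv:1912.00248.
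\bibitem{Rosen} J. B. Rosen, Existence and uniqueness of equilibrium points for concave $n$-person games, Econometrica 33 (1965).
\end{thebibliography}

\end{document}
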